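\documentclass{amsart}
\usepackage{amssymb,amsfonts,hyperref}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sig}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
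\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}
\title[Berry--Esseen without contraction]{The Berry--Esseen theorem without contraction for bounded, uniformly irreducible inhomogeneous random walks on $GL(d,\bbR)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G_n=g_n\cdots g_1$ be a product of independent, not necessarily identically distributed, $d\times d$ matrices which are uniformly bounded together with their inverses. Our only further assumption is uniform irreducibility: after a fixed number of steps, any direction is at a definite distance from any given hyperplane with probability at least $3/4$. No projective contraction, proximality or growth is assumed.

We prove the Berry--Esseen theorem for $\ln\|G_n\|$ and $\ln\|G_nx\|$ with the optimal rate $O(1/\sig_n)$, however slowly the variance $\sig_n^2$ grows. We also find the order of the variance:
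$$
1+\sig_n^2\asymp 1+\sum_{j\le n}\Var(\ln|\det g_j|)+\bbE\big[\ln(\|G_n\|\|G_n^{-1}\|)\big].
$$
It follows that such a walk either is almost surely relatively compact up to deterministic scalars, or obeys the central limit theorem with the optimal rate. For uniformly bounded matrices in $\SL(d,\bbR)$ satisfying the conditions of the non-stationary Furstenberg theorem of Gorodetski and Kleptsyn, the rate is $n^{-1/2}$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}
Let $S_n$ be a sum of $n$ independent and uniformly bounded real random variables, and let $\sig_n^2$ be its variance. The classical theory describes $S_n$ with no assumption on the growth of $\sig_n$. If $\sig_n$ is bounded, then $S_n-\bbE[S_n]$ converges almost surely. Otherwise the central limit theorem (CLT) holds, and by the Berry--Esseen theorem the error in the Kolmogorov metric is $O(1/\sig_n)$ (see \cite{Fe}). Sums of independent signs show that this rate is optimal.

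We are concerned with the corresponding statement for $\ln\|g_n\cdots g_1\|$ and $\ln\|g_n\cdots g_1x_0\|$, where the $g_j$ are independent invertible matrices and $x_0$ is a unit vector.

For iid matrices the subject is well developed. The Berry--Esseen theorem for strongly irreducible and proximal laws goes back to Le Page \cite{LP}; see \cite{BL}, and see \cite{CDMP,CSXZ} for weaker moment conditions. Barrientos and Malicet \cite{BM} recently treated reducible laws with a simple top Lyapunov exponent. In the other direction, strong irreducibility without proximality is enough for the CLT \cite{BQ}; see \cite{GQX} for a local limit theorem. There proximality is recovered by passing to another representation of the group generated by the matrices. This is not available when the law changes with time, since the law may approach a different subgroup at each time.

The non-stationary theory is recent. Exponential growth and laws of large numbers were obtained by Goldsheid \cite{Go} and by Gorodetski and Kleptsyn \cite{GK}. Gorodetski, Kleptsyn and Monakov \cite{GKM} proved a CLT in $\SL(2,\bbR)$, with linearly growing variance. They expected it to hold in every dimension, and suggested approaching it through a non-stationary form of the simplicity of the Lyapunov spectrum. The closest work to ours is that of Hafouta \cite{H1}, continued in \cite{H2}. For uniformly bounded matrices in any dimension he obtained the rate $O(1/\sig_n)$, with no restriction on the growth of $\sig_n$, and he characterized bounded variance by a cohomological equation. His hypothesis is average logarithmic contraction of the projective space: for some $n_0$,
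\begin{equation}\label{contr}
\sup_j\sup_{\bar x\ne\bar y}\bbE\left[\ln\frac{d(g_{j+n_0}\cdots g_{j+1}\bar x,\,g_{j+n_0}\cdots g_{j+1}\bar y)}{d(\bar x,\bar y)}\right]<0 .
\end{equation}
Under \eqref{contr} the walk forgets its initial direction exponentially fast. The condition fails for complex matrices regarded as real ones, for sequences which tend to the orthogonal group, and for sequences containing arbitrarily long runs of orthogonal matrices.

In this paper we show that a bounded walk which is uniformly irreducible (Assumption \ref{Ass}) needs no loss of memory. The rate $O(1/\sig_n)$ holds in every dimension (Theorem \ref{BE}). The variance is comparable, up to an additive constant, to the variance of the logarithm of the determinant plus the \emph{expectation} of the logarithm of the condition number (Theorem \ref{VarThm}). Together these give the classical alternative between almost sure boundedness and the CLT with the optimal rate (Corollary \ref{Dich}). To our knowledge, these are the first optimal rates for inhomogeneous products in general dimension that do not rest on contraction.

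The results are stated in Section \ref{Sec2} and proved in Section \ref{Sec3}. In Section \ref{Sec4} we verify the assumption for perturbations of iid matrices, for arbitrary bounded sequences with noise, and in the setting of \cite{GK}. Section \ref{Sec5} contains two examples which limit how far the assumption can be weakened.

Our starting point, as in Mathieu and Sisto \cite{MS} and in \cite{GKM}, is that the defect $\ln\|B\|+\ln\|A\|-\ln\|BA\|$ of two consecutive products is of order one. The dyadic splittings below follow those papers. This property alone cannot give the optimal rate: in Section \ref{Sec5} we give bounded $2\times2$ matrices whose defects have uniform exponential tails, and for which the error in the CLT is at least of order $(\ln\sig_n)/\sig_n$. Two further ingredients remove the logarithm.

The first is a switching argument (Lemma \ref{Switch}), which shows that a large defect remains unlikely when the logarithm of the norm is confined to a short interval. It resamples a single factor, in the spirit of the pivoting method of Gou\"ezel \cite{Gou} and its version for matrices due to P\'eneau \cite{Pe}. The second is the bound $O(\sig_n^2)$ for the third central moment (Proposition \ref{Third}). A priori each dyadic scale could contribute this much. We sum these contributions by an induction on the number $r$ of leading singular values which remain comparable, using $\wedge^r$ on the time intervals where this number is $r$. The use of $\wedge^r$ is borrowed from the iid theory \cite{BQ}, where $r$ is a constant. Here it depends both on the time and on the scale.

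\section{Preliminaries and main abstract results}\label{Sec2}
\subsection{The setup and the irreducibility assumption}
Let $d\ge1$ and let $g_1,g_2,\dots$ be independent random matrices in $\GL(d,\bbR)$. We suppose that for some constant $K$, almost surely,
\begin{equation}\label{bdd}
\sup_jN(g_j)\le K,\qquad N(g)=\max(\|g\|,\|g^{-1}\|).
\end{equation}
All norms are Euclidean norms or the associated operator norms.

\begin{assumption}[Uniform irreducibility]\label{Ass}
There are $n_0\in\bbN$ and $\ve\in(0,1)$ such that for all $j\ge0$ and all unit vectors $x,y$,
$$
\bbP\big(|\langle y,g_{j+n_0}\cdots g_{j+1}x\rangle|<\ve\big)\le\frac14 .
$$
\end{assumption}

\begin{remark}
For $d=1$ the assumption follows from \eqref{bdd}, and we are in the classical setting. For $d\ge2$ it can hold for orthogonal matrices, so it implies neither growth nor contraction. It is not implied by \eqref{contr} either, since \eqref{contr} allows a common attracting line. The CLT may fail if $1/4$ is replaced by $1/2$, see Section \ref{Sec5}.
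\end{remark}

Put $G_n=g_n\cdots g_1$. Throughout, $S_n$ denotes either $\ln\|G_n\|$ or $\ln\|G_nx_0\|$, where $x_0$ is a fixed unit vector, and $\sig_n^2=\Var(S_n)$.

\subsection{The size of the variance and the Berry--Esseen theorem}
Set
$$
V_n=\sum_{j=1}^n\Var(\ln|\det g_j|)+\bbE\big[\ln(\|G_n\|\|G_n^{-1}\|)\big].
$$

\begin{theorem}\label{VarThm}
Suppose that \eqref{bdd} and Assumption \ref{Ass} hold. There is a constant $C=C(d,K,n_0,\ve)$ such that for all $n$,
$$
C^{-1}(1+V_n)\le 1+\sig_n^2\le C(1+V_n).
$$
\end{theorem}

If $|\det g|=1$ then $1\le\|g^{-1}\|\le\|g\|^{d-1}$. So for matrices of determinant $\pm1$ the theorem says that $1+\sig_n^2\asymp1+\bbE[\ln\|G_n\|]$: the variance has the order of the mean, whatever that order is.

Let $\Phi$ be the standard normal distribution function. Our main result is the following.

\begin{theorem}\label{BE}
Suppose that \eqref{bdd} and Assumption \ref{Ass} hold. There is a constant $C=C(d,K,n_0,\ve)$ such that for all $n$ with $\sig_n>0$,
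$$
\sup_{t\in\bbR}\big|\bbP(S_n-\bbE[S_n]\le t\sig_n)-\Phi(t)\big|\le\frac{C}{\sig_n}.
$$
\end{theorem}

Since the constants depend only on $d,K,n_0,\ve$, both theorems apply to triangular arrays.

\begin{corollary}\label{Dich}
Suppose that \eqref{bdd} and Assumption \ref{Ass} hold. Then exactly one of the following occurs.

(1) There are non-random $c_n>0$ such that, almost surely, the sequence $(c_nG_n)$ is relatively compact in $\GL(d,\bbR)$.

(2) $V_n\to\infty$, and $S_n$ obeys the CLT with the rate $O(V_n^{-1/2})$.
\end{corollary}

\section{Proofs of the main abstract results}\label{Sec3}
\subsection{Notation}
The letters $C,c$ denote positive constants which depend only on $d,K,n_0,\ve$ and may change from line to line. For real random variables we write
$$
\bar X=X-\bbE[X],\qquad \ka(X)=\bbE[\bar X^3],\qquad \cQ(X)=\sup_s\bbP(s\le X\le s+1).
$$
The Kolmogorov distance between laws is denoted by $d_K$, and $\Delta(X)$ is the Kolmogorov distance from $X$ to the normal law with the same mean and variance. We recall that
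\begin{equation}\label{gauss}
d_K\big(\cN(a,s^2),\cN(a',s'^2)\big)\le C\,\frac{|a-a'|+|s-s'|}{\max(s,s')}.
\end{equation}

Removing the last $n_0$ or fewer matrices changes $S_n$, $\sig_n$ and $V_n$ by at most a constant. By \eqref{gauss}, this does not affect our statements. Grouping the matrices, we may therefore \emph{assume that $n_0=1$}.

For an interval of integers $I=(a,b]$ let $G(I)=G(a,b)=g_b\cdots g_{a+1}$, the empty product being the identity, and let
$$
F(I)=F(a,b)=\ln\|G(I)\|,\qquad v(I)=\Var(F(I)).
$$
For any function $f$ of a matrix we abbreviate $f(G(I))$ to $f(I)$ or $f(a,b)$. If $P$ is a non-zero matrix with $d$ columns and $Q$ is a non-zero matrix with $d$ rows, their \emph{defect} is
$$
\rho(P,Q)=\ln\frac{\|P\|\|Q\|}{\|PQ\|}\in[0,\infty].
$$
Put $L=\ln(K/\ve)$, so that $L>\ln K$. The leading singular directions of $P$ and $Q$ provide unit vectors $y,x$ with $\|PgQ\|\ge\|P\|\|Q\||\langle y,gx\rangle|$ for all $g$. Hence, for non-random $P,Q$ and all $j$,
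\begin{equation}\label{U1}
\bbP\big(\rho(Pg_j,Q)\le L\ \text{ and }\ \rho(P,g_jQ)\le L\big)\ge\tfrac34 .
\end{equation}
Conditioning on all the factors of $G(I)$ except the first or the last one, we get
\begin{equation}\label{U2}
\bbP\big(\rho(G(I),Q)\le L\big)\ge\tfrac34,\qquad \bbP\big(\rho(P,G(I))\le L\big)\ge\tfrac34 .
\end{equation}

\subsection{The switching lemma}
\begin{lemma}\label{Switch}
Let $I=(a,b]$. Let $A$ be a random non-zero matrix with $d$ rows and let $Y$ be a real random variable, such that $(A,Y)$ is independent of $(g_j)_{j\in I}$. Then:

(i) $\bbP\big(\rho(G(I),A)>s\mid A\big)\le Ce^{-cs}$ for all $s\ge0$;

(ii) if $X=Y+\ln\|G(I)A\|$ and $X'=Y+F(I)+\ln\|A\|$, then
$$
d_K(X,X')\le C\cQ(X')\quad\text{and}\quad \cQ(X)\le C\cQ(X').
$$
\end{lemma}

\begin{proof}
Suppose first that $A$ and $Y$ are not random. Put $A_k=G(a,k)A$ and $D(k,l)=\rho(G(k,l),A_k)$, so that $X'-X=D(a,b)$. For $k\le l\le n$ we have
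\begin{equation}\label{Did}
D(k,n)=D(k,l)+D(l,n)-\rho(G(l,n),G(k,l)).
\end{equation}
In particular $D$ is subadditive. Also $D(k,k+1)\le2\ln K\le2L$.

Let $\tau_0=a$, and let $\tau_{m+1}$ be the first $l\in(\tau_m,b]$ with $D(\tau_m,l)>2L$, or $\infty$ if there is none. When $\tau_{m+1}$ is finite, $2L<D(\tau_m,\tau_{m+1})\le4L$. Define $E_0=\{D(a,b)\le2L\}$ and
$$
E_m=\{\tau_m<\infty,\ D(\tau_m,b)\le2L,\ D(\tau_{m-1},b)>L\},\qquad m\ge1 .
$$
These events cover the probability space, as one sees by taking the first $m$ with $D(\tau_m,b)\le2L$. On $E_m$ we have $D(a,b)\le(4m+2)L$. We claim that for $m\ge1$ and $s\le t$,
\begin{equation}\label{step}
\bbP(E_m,\ X\in[s,t])\le\tfrac12\,\bbP(E_{m-1},\ X\in[s-9L,t+9L]).
\end{equation}

Fix $k<b$ and condition on all $g_j$ with $j\ne k+1$. This determines whether $\tau_{m-1}=k$; suppose that it is so. The earlier stopping times and the number $Z=Y+F(k+1,b)+\ln\|A_k\|$ are then fixed, and
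$$
|X-Z|\le L+D(k,b).
$$
On $E_m$ we have $L<D(k,b)\le6L$. Thus $|X-Z|\le7L$ on $E_m$, and by \eqref{U1} the conditional probability of $E_m$ is at most $1/4$.

Now let $E'$ be the event that $D(k,b)\le L$ and, if $m\ge2$, that also $\rho(G(k,b),G(\tau_{m-2},k))\le L$. By \eqref{U1}, its conditional probability is at least $1/2$. On $E'$ we have $|X-Z|\le2L$. Moreover $E'$ implies $E_{m-1}$. This is clear for $m=1$, while for $m\ge2$ the identity \eqref{Did} gives $D(\tau_{m-2},b)>2L-L=L$.

So if $Z\notin[s-7L,t+7L]$, the event on the left of \eqref{step} has conditional probability zero. Otherwise it has conditional probability at most $1/4$, and the event on the right has conditional probability at least $1/2$. Integrating and summing over $k$ proves \eqref{step}.

Taking $[s,t]=\bbR$ we get $\bbP(E_m)\le2^{-m}$, which proves (i). Next, $X'\le X+2L$ on $E_0$, so iterating \eqref{step} gives
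\begin{align*}
\bbP(X\le s<X')&\le\sum_{m\ge0}\bbP\big(E_m,\ X\in[s-(4m+2)L,s]\big)\\
&\le\sum_{m\ge0}2^{-m}\,\bbP\big(|X'-s|\le(13m+2)L\big).
\end{align*}
By conditioning, the resulting inequality holds for random $(A,Y)$ as well. Its right side is at most $C\cQ(X')$, which proves the first bound in (ii). The second follows from $\cQ(X)\le\cQ(X')+2d_K(X,X')$.
\end{proof}

By (i), the defect of the products over two adjacent intervals is bounded in every $L^p$, $p<\infty$, uniformly in the intervals. We use this freely below.

\subsection{Moments and blocks}
\begin{lemma}\label{Mom}
(i) There is $C_0\ge1$ such that whenever $I$ is partitioned into intervals $J_1,\dots,J_m$,
$$
\Big|\sqrt{v(I)}-\sqrt{v(J_1)+\dots+v(J_m)}\Big|\le C_0\sqrt m .
$$
In particular $\sqrt{v(J)}\le\sqrt{v(I)}+2C_0$ for $J\subset I$.

(ii) For every finite $p$ and every $I$ we have $\|\bar F(I)\|_{L^p}\le C_p(1+\sqrt{v(I)})$.
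\end{lemma}

\begin{proof}
(i) Split the list $J_1,\dots,J_m$ into two nearly equal halves, and repeat. This writes $\sum_i\bar F(J_i)-\bar F(I)$ as a sum of centered defects. The defects arising at depth $k$ are independent, and there are at most $2^k\le m$ of them. So the $L^2$ norm of the sum is at most $C\sum_{2^k\le m}2^{k/2}\le C_0\sqrt m$.

(ii) Let $I=(a,b]$ and $U_k=\bar F(a,k)$. The difference $U_b-U_k$ equals $\bar F(k,b)$ minus a centered defect. By (i) and Lemma \ref{Switch}(i), there is $s=C(1+\sqrt{v(I)})$ such that
$$
|U_{k+1}-U_k|\le s,\qquad \bbE\big[|U_b-U_k|\,\big|\,g_1,\dots,g_k\big]\le s .
$$
Given $x\ge0$, let $\tau$ be the first $k$ with $|U_k|>x+4s$. Given that $\tau\le b$, the probability that $|U_b-U_\tau|>4s$ is at most $1/4$. Hence
$$
\bbP(|U_b|>x+9s)\le\tfrac14\bbP(\tau\le b)\le\tfrac13\bbP(|U_b|>x),
$$
and $U_b/s$ has a uniform exponential tail.
\end{proof}

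Fix $n$. Cut $(0,n]$ from left to right, closing an interval $J$ as soon as $\sqrt{v(J)}\ge4C_0$. If no interval is closed, then $\sig_n\le C$ and Theorem \ref{BE} is trivial. Otherwise, attach the remainder to the last closed interval, and call the resulting intervals \emph{blocks}. Every block satisfies $2C_0\le\sqrt{v(J)}\le C$. A union $I$ of consecutive blocks is called a \emph{segment}, and $|I|$ denotes the \emph{number of blocks} in it. By Lemma \ref{Mom}, every segment satisfies
\begin{equation}\label{seg}
|I|\le v(I)\le C|I|,\qquad \|\bar F(I)\|_{L^p}\le C_p\sqrt{|I|}.
\end{equation}

\subsection{Gaps between singular values}
Let $s_1(g)\ge\dots\ge s_d(g)$ be the singular values of $g$. For $1\le r\le d$ put
$$
\om_r(g)=r\ln\|g\|-\ln\|\wedge^rg\|=\sum_{i\le r}\ln\frac{s_1(g)}{s_i(g)}\ge0 .
$$
For invertible $P,Q$ the definitions give
\begin{equation}\label{omid}
\om_r(PQ)=\om_r(P)+\om_r(Q)-r\rho(P,Q)+\rho(\wedge^rP,\wedge^rQ).
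\end{equation}
The last term is non-negative, so a gap which has opened is unlikely to close. The next lemma is a convenient form of this fact.

\begin{lemma}\label{Max}
Let $I=(a,b]$, let $f$ be a measurable function on $\GL(d,\bbR)$, and let $u,p>0$. Suppose that for all $a\le k\le b$ and all non-random invertible $P$, each of the events
$$
f(PG(a,k))\ge f(P)-u,\qquad f(G(k,b)P)\ge f(P)-u
$$
has probability at least $p$. Then for every $x$,
$$
\bbP\Big(\max_{J\subset I}f(J)>x+2u\Big)\le p^{-2}\,\bbP(f(I)>x),
$$
where the maximum is over subintervals. This applies to $f=\om_r$, with $u=dL$ and $p=3/4$.
\end{lemma}

\begin{proof}
Among the pairs $(k,l)$ with $f(k,l)>x+2u$, choose the one with the largest $k$, and then with the smallest $l$. The event that a given pair is chosen is independent of $G(a,k)$. Given this event, $f(a,l)>x+u$ with probability at least $p$. Similarly, the event that $l$ is the first index with $f(a,l)>x+u$ is independent of $G(l,b)$, and given this event $f(a,b)>x$ with probability at least $p$. The last assertion follows from \eqref{U2} and \eqref{omid}.
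\end{proof}

Let $M$ be a constant, which is fixed in the next lemma. An interval $I$ is \emph{$r$-good} if $\om_r(J)\le M$ for all intervals $J\subset I$. Put
$$
\beta_r(I)=-\ln\bbP(I\text{ is }r\text{-good}).
$$
Then $\beta_1=0$, and $\bbP(I\text{ is not }r\text{-good})\le\beta_r(I)$. By independence, $\beta_r$ is superadditive on adjacent intervals, and in particular it is monotone.

\begin{lemma}\label{Grow}
The constant $M$ can be chosen so that the following holds. If $J$ is the union of $h$ consecutive intervals $J_1,\dots,J_h$ with $\beta_r(J_i)>1$, then
$$
\bbP(\om_r(J)<h)\le Ce^{-ch}.
$$
\end{lemma}

\begin{proof}
Let $R_i=\rho(G(J_i),G(J_1\cup\dots\cup J_{i-1}))$. By \eqref{omid},
$$
\om_r(J)\ge\sum_i\om_r(J_i)-d\sum_iR_i .
$$
By Lemma \ref{Switch}(i) and successive conditioning, $\bbE[e^{c\sum R_i}]\le C^h$. Hence $\bbP(\sum R_i>C_1h)\le e^{-h}$ for a constant $C_1$ that does not depend on $M$. Take $M=2dL+4(1+dC_1)$. By Lemma \ref{Max}, each of the independent events $\{\om_r(J_i)>M-2dL\}$ has probability at least $\frac9{16}(1-e^{-1})>\frac13$. So at least $h/4$ of them occur, except with probability $e^{-ch}$. The lemma follows.
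\end{proof}

\subsection{The third moment}
\begin{proposition}\label{Third}
For every segment $I$ we have $|\ka(F(I))|\le C|I|$.
\end{proposition}

\begin{proof}
We show, by downward induction on $r=d,\dots,1$, that the bound holds for all segments with $\beta_r(I)\le1$. Since $\beta_1=0$, this proves the proposition. We use the elementary fact that for $m\ge1$,
\begin{equation}\label{kpert}
|\ka(X+Y)-\ka(X)|\le Cm\quad\text{if }\ \|\bar X\|_{L^3}\le C\sqrt m,\ \ \|\bar Y\|_{L^3}\le C .
\end{equation}

Fix $r$ and a segment $I$ with $\beta_r(I)\le1$. Define
$$
F^*(J)=F(J)-\tfrac1r\min(\om_r(J),M).
$$
Then $|F^*-F|\le M$, so by \eqref{kpert} it suffices to bound $\ka(F^*(I))$. If $J$ is $r$-good, then $F^*(J)=\frac1r\ln\|\wedge^rG(J)\|$.

We cut $I$ into segments called \emph{pieces}. If $r=d$, the pieces are the blocks. If $r<d$, we add blocks from left to right and close a piece $J$ as soon as $\beta_{r+1}(J)>1$; the last piece may fail to satisfy this inequality. In this case a piece without its last block satisfies $\beta_{r+1}\le1$, and the induction hypothesis applies to it. In both cases \eqref{seg} and \eqref{kpert} give
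\begin{equation}\label{piece}
|\ka(F^*(J))|\le C|J|\quad\text{for every piece }J.
\end{equation}

Let $u$ be a boundary point between two pieces. Denote by $W_h(u)$ the union of the $h$ pieces on its left and the $h$ pieces on its right, as far as they exist in $I$. Let $J\subset I$ be a union of consecutive pieces which is cut by $u$ into non-empty parts $J^-,J^+$. Steps 1 and 2 will show that
\begin{multline}\label{cut}
\big|\ka(F^*(J))-\ka(F^*(J^-))-\ka(F^*(J^+))\big|\\
\le C\Big(\sqrt{|J|}+|J|\,\beta_r(J)^{1/6}+\sum_{h\ge1}e^{-ch}|W_h(u)|\Big).
\end{multline}

\smallskip
\emph{Step 1: localizing the defect of $F^*$.} Put $W_h=W_h(u)\cap J$ and $W_h^\pm=W_h\cap J^\pm$. Let $R_0=0$, and for $h\ge1$ let
$$
R_h=F^*(W_h^-)+F^*(W_h^+)-F^*(W_h),\qquad \Psi_h=(R_h-R_{h-1})\,\bbI_{\{W_h\text{ is }r\text{-good}\}}.
$$
These variables are uniformly bounded in each $L^p$, and they depend only on the matrices in $W_h$. We claim that
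\begin{equation}\label{Psi}
\|\Psi_h\|_{L^6}\le Ce^{-ch}.
\end{equation}
If $W_h$ is $r$-good, then $rR_h=\rho(\wedge^rG(W_h^+),\wedge^rG(W_h^-))$, and likewise for $R_{h-1}$. For $r=d$ these defects vanish. So let $r<d$, and let $h$ be large.

We pass from $W_{h-1}$ to $W_h$ by adding at most one piece on the left and then at most one on the right. Each addition changes the defect of the exterior powers by a term
$$
\delta=\ln\frac{\|PB\|\,\|BQ\|}{\|PBQ\|\,\|B\|}.
$$
Here $Q,B,P$ are the $r$-th exterior powers of the products over three consecutive subintervals of $W_h$. The middle interval $J_0$ is $W_{h-1}^-$ or $W_{h-1}^+$. It consists of $h-1$ pieces, none of which is the last piece of $I$.

Normalize $P,B,Q$ to have norm one, and let $B_1$ be the leading term of the singular value decomposition of $B$. Then $\|PB_1Q\|=\|PB_1\|\|B_1Q\|$, and
$$
\theta:=\|B-B_1\|=\frac{s_{r+1}(J_0)}{s_r(J_0)}\le\exp\big(2\om_r(J_0)-\om_{r+1}(J_0)\big).
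$$
It follows that $\big|\|PBQ\|-\|PB\|\|BQ\|\big|\le3\theta$, that is,
$$
|e^{-\delta}-1|\le3\theta\, e^{\rho(P,B)+\rho(B,Q)}.
$$
Let $\rho_1,\rho_2$ be the two corresponding defects of the original matrices. If $W_h$ is $r$-good, then \eqref{omid} gives $\rho(P,B)+\rho(B,Q)\le r(\rho_1+\rho_2)+2M$. Therefore
$$
|e^{-\delta}-1|\le3\exp\big(4M+r(\rho_1+\rho_2)-\om_{r+1}(J_0)\big).
$$
By Lemmas \ref{Switch}(i) and \ref{Grow}, outside an event of probability $Ce^{-ch}$ we have $r(\rho_1+\rho_2)\le h/2$ and $\om_{r+1}(J_0)\ge h-1$. Thus $\bbP(|\Psi_h|>Ce^{-h/2})\le Ce^{-ch}$. Since $\|\Psi_h\|_{L^{12}}\le C$, the H\"older inequality gives \eqref{Psi}.

\smallskip
\emph{Step 2: proof of \eqref{cut}.} Let $T=F^*(J^-)+F^*(J^+)$ and $R=T-F^*(J)$. The two summands of $T$ are independent. Expanding $(\bar T-\bar R)^3$ we get
$$
\ka(F^*(J))=\ka(F^*(J^-))+\ka(F^*(J^+))-3\Cov(R,\bar T^2)+O(\sqrt{|J|}).
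$$
The variable $R'=R-\sum_h\Psi_h$ is bounded in $L^6$, and it vanishes when $J$ is $r$-good. Hence $\|R'\|_{L^3}\le C\beta_r(J)^{1/6}$, and
$$
|\Cov(R',\bar T^2)|\le C|J|\,\beta_r(J)^{1/6}.
$$
To treat $\Psi_h$, write $\bar T=T'+\bar F(W_h)+Z$, where $T'$ is the sum of $\bar F$ over the at most two components of $J\setminus W_h$. Then $\|Z\|_{L^3}\le C$. The variable $T'$ is centered and independent of $(\Psi_h,F(W_h))$, so $\Psi_h$ is uncorrelated with both $T'^2$ and $T'\bar F(W_h)$. The remaining terms of $\bar T^2$ give
$$
|\Cov(\Psi_h,\bar T^2)|\le C\|\Psi_h\|_{L^3}\big(|W_h|+\sqrt{|J|}\big).
$$
Summing over $h$ and using \eqref{Psi}, we obtain \eqref{cut}.

\smallskip
\emph{Step 3: choosing the cuts.} The weight $w(J)=\beta_r(J)+|J|/|I|$ is superadditive, and $w(I)\le2$. Given a non-empty union $J$ of consecutive pieces, take the first piece such that the part of $J$ up to and including it has weight greater than $w(J)/2$. Detach this piece, using at most two cuts. The parts on its left and on its right have weight at most $w(J)/2$. We call those which are non-empty the children of $J$.

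Start from $I$, which is generation $0$, and continue until all the pieces are detached. Generation $k$ consists of at most $2^k$ disjoint segments, each of weight at most $2^{1-k}$. It is empty unless $2^k\le2|I|$. Each boundary point $u$ is cut exactly once. Adding up \eqref{cut} over all the cuts, the three terms on the right contribute at most constant multiples of
$$
\sum_{2^k\le2|I|}\sqrt{2^k|I|},\qquad \sum_{k\ge0}2^{-k/6}|I|,\qquad \sum_{h\ge1}e^{-ch}\sum_u|W_h(u)| ,
$$
respectively. A piece belongs to $W_h(u)$ for at most $2h$ points $u$, so $\sum_u|W_h(u)|\le2h|I|$. All three contributions are thus $O(|I|)$. Together with \eqref{piece}, this gives $|\ka(F^*(I))|\le C|I|$.
\end{proof}

\subsection{Proof of Theorem \ref{BE}}
For a segment $I$ let
$$
\varphi_I(t)=\bbE[e^{it\bar F(I)}],\qquad \gamma_I(t)=e^{-v(I)t^2/2}.
$$

\begin{lemma}\label{Char}
For all segments $I$ and all real $t$ we have $|\varphi_I(t)-\gamma_I(t)|\le C|t|$.
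\end{lemma}

\begin{proof}
If $m=|I|\ge2$, split $I$ into segments $I_1,I_2$ of at least $m/3$ blocks each. We use the subscripts $1,2$ for $I_1,I_2$. Put $X=\bar F(I)$ and $X'=\bar F(I_1)+\bar F(I_2)$, so that $\|X-X'\|_{L^5}\le C$.

\emph{The range $mt^2\le15$.} Let
$$
\psi_I(t)=\gamma_I(t)\,e^{-i\ka(F(I))t^3/6},\qquad e_I=|\varphi_I-\psi_I|.
$$
The function $f=(\varphi_I-\varphi_1\varphi_2)-(\psi_I-\psi_1\psi_2)$ and its first three derivatives vanish at $0$. In our range, by \eqref{seg},
$$
\big|(\varphi_I-\varphi_1\varphi_2)^{(4)}(t)\big|\le\bbE\big[|X^4-X'^4|\big]+|t|\,\bbE\big[X^4|X-X'|\big]\le Cm^{3/2}.
$$
In the bounded variable $s=t\sqrt m$, both $\psi_I$ and $\psi_1\psi_2$ have the form $e^{-as^2-ibs^3}$. By Lemma \ref{Mom} and Proposition \ref{Third}, the two pairs $(a,b)$ are bounded and differ by $O(m^{-1/2})$. So $|(\psi_I-\psi_1\psi_2)^{(4)}(t)|\le Cm^{3/2}$ as well. Taylor's formula for $f$ now gives
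$$
e_I(t)\le e_1(t)+e_2(t)+Cm^{3/2}t^4 .
$$
For a single block, $e_I(t)\le Ct^4$. After $k$ successive splittings the segments are disjoint and have at most $(2/3)^km$ blocks, so iteration yields
$$
e_I(t)\le Cm^{3/2}t^4\le C|t|.
$$
By Proposition \ref{Third}, $|\psi_I-\gamma_I|\le Cm|t|^3\le C|t|$. Thus $\delta_I:=|\varphi_I-\gamma_I|\le C'|t|$ in this range, for a constant $C'$.

\emph{The range $mt^2>15$.} We may assume that $|t|\le1$, so that $m\ge2$. By \eqref{seg}, $\gamma_1,\gamma_2\le e^{-5/2}<1/8$. Since $\|X-X'\|_{L^2}\le C$, both $|\varphi_I-\varphi_1\varphi_2|$ and $|\gamma_I-\gamma_1\gamma_2|$ are $O(|t|)$. Hence
$$
\delta_I\le C''|t|+\tfrac18(\delta_1+\delta_2)+\delta_1\delta_2 .
$$
Let $C_2=\max(1,C',2C'')$. For fixed $t$ with $C_2|t|\le1/4$, induction on $m$ gives $\delta_I\le C_2|t|$. For larger $|t|$ the lemma is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}]
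Let
$$
B=1+\max_I\sqrt{|I|}\,\Delta(F(I)),
$$
where the maximum is over the finitely many segments in $(0,n]$. We will show that $B\le C\sqrt B$.

By \eqref{seg} we have $\cQ(F(I))\le CB/\sqrt{|I|}$. Let $Z$ be the difference of two independent copies of $F(I)$. Then
\begin{equation}\label{L2}
\int_{-1}^1|\varphi_I|^2dt\le2\int_{-2}^2\Big(1-\frac{|t|}2\Big)|\varphi_I|^2dt=4\,\bbE\Big[\frac{\sin^2Z}{Z^2}\Big]\le C\cQ(F(I))\le\frac{CB}{\sqrt{|I|}}.
\end{equation}

Take a segment $I$ with $m=|I|\ge4$, and split it into consecutive segments $I_1,\dots,I_4$ of at least $m/8$ blocks each. Consider the sum of independent variables $X_0=F(I_1)+\dots+F(I_4)$. Put $\gamma(t)=e^{-mt^2/16}$ and $\mu=\max_j|\varphi_{I_j}|$. We have $\gamma_{I_j}\le\gamma$, and Lemma \ref{Char} gives $\mu\le\gamma+C|t|$. Using that lemma once more,
$$
\frac1{|t|}\Big|\prod_{j}\varphi_{I_j}-\prod_j\gamma_{I_j}\Big|\le C(\gamma+\mu)^3\le C(\gamma+|t|\mu^2).
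$$
Apply Esseen's smoothing inequality \cite[Chapter XVI]{Fe} on $[-T,T]$, where $T=B^{-1/2}\le1$. In view of \eqref{L2},
$$
\Delta(X_0)\le C\int_{-T}^T(\gamma+T\mu^2)\,dt+\frac{C}{T\sqrt m}\le\frac{C(1+TB+T^{-1})}{\sqrt m}\le C\sqrt{B/m}.
$$
Consequently $\cQ(X_0)\le C\sqrt{B/m}$.

Let $A$ be either the identity matrix or the vector $x_0$, and put
$$
X_i=\ln\|G(I_i)\cdots G(I_1)A\|+\sum_{j>i}F(I_j),\qquad 1\le i\le4 .
$$
Lemma \ref{Switch}(ii) applies with $X=X_i$ and $X'=X_{i-1}$. Using it four times we get
$$
d_K(X_4,X_0)\le C\cQ(X_0)\le C\sqrt{B/m}.
$$
Since $\|X_4-X_0\|_{L^2}\le C$, the means and the standard deviations of $X_4$ and $X_0$ differ by $O(1)$. So by \eqref{gauss},
\begin{equation}\label{final}
\Delta\big(\ln\|G(I)A\|\big)\le C\sqrt{B/|I|}.
\end{equation}
This is trivially true for $|I|<4$ too. Taking $A$ to be the identity and maximizing over $I$ gives $B\le1+C\sqrt B$, and hence $B\le C$. For $I=(0,n]$ we have $\sig_n\le C\sqrt{|I|}$, so \eqref{final} is the required bound.
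\end{proof}

\subsection{Proof of Theorem \ref{VarThm} and Corollary \ref{Dich}}
Write $\om=\om_d$ and $\chi(g)=\ln(\|g\|\|g^{-1}\|)$. The function $\chi$ is subadditive, and
\begin{equation}\label{chi}
\chi\le\om\le d\chi,\qquad \om(g)=d\ln\|g\|-\ln|\det g| .
\end{equation}
Given any interval $I$, cut it from left to right, one index at a time, closing an interval $J$ as soon as $\beta_d(J)>1$. We call the resulting intervals \emph{cells}. The last cell may be incomplete. Let $m(I)$ be the number of complete cells. Every cell $J$ satisfies
\begin{equation}\label{cell}
\|\chi(J)\|_{L^2}\le C .
\end{equation}
Indeed, let $J'$ be $J$ without its last index, so that $\beta_d(J')\le1$. Scan $J'$, and start afresh each time the interval scanned since the last start fails to be $d$-good. Given the past, a further restart occurs with probability at most $1-e^{-1}$. Each run contributes at most $M+2\ln K$ to $\chi$, and \eqref{cell} follows.

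The main point is that the condition number cannot grow without producing variance. This is a non-stationary relative of the fact that an irreducible semigroup of invertible matrices with spectral radius one is conjugate to a semigroup of orthogonal matrices; see Protasov and Voynov \cite{PV}.

\begin{proposition}\label{Rigid}
For every $v_0$ there is $C=C(v_0,d,K,\ve)$ such that $v(I)\le v_0$ implies $m(I)\le C$.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $v_0$. Suppose the assertion is false. Then for every $q$ there are a sequence $(g_j)$, with the given $d,K,\ve$, and an interval $I=(a,b]$ such that $v(I)\le v_0$ and $m(I)\ge q^2$.

\smallskip
\emph{Step 1: a limiting walk with bounded products.} Multiply the $g_j$ by positive constants so that $\bbE[F(a,k)]=0$ for all $k\in I$. This does not change $\rho$, $\om$, $\chi$ or $v$. Now $\bbE[F(k,l)]$ is the expectation of a defect. Together with Lemma \ref{Mom}(i), this gives $\|F(J)\|_{L^2}\le C_3$ for all $J\subset I$. In particular $\bbP(F(J)\ge-2C_3)\ge3/4$.

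By \eqref{U2}, Lemma \ref{Max} applies to $f=\ln\|\cdot\|$, with $u=L+2C_3$ and $p=1/2$. Thus, for a constant $C_4$,
$$
\bbP\Big(\max_{J\subset I}F(J)\le C_4\Big)\ge\tfrac12 .
$$
Take $q$ disjoint runs, each consisting of $q$ consecutive complete cells. By independence, one of these runs, $I'$, satisfies
$$
\bbP\Big(\max_{J\subset I'}F(J)\le C_4\Big)\ge2^{-1/q}.
$$
Let $h_1,\dots,h_q$ be the products over the cells of $I'$. By \eqref{cell}, $\|\ln N(h_k)\|_{L^2}\le C$, so their laws are tight in $\GL(d,\bbR)$.

Let $q\to\infty$ along a subsequence for which the law of each $h_k$ converges. We obtain independent invertible matrices $h_1,h_2,\dots$ with a tight family of laws. Every product $H=H(k,l)=h_l\cdots h_{k+1}$ satisfies:
\begin{enumerate}
\item[(a)] $\|H\|\le C$ almost surely;
\item[(b)] $\bbP(\|Hx\|\ge c)\ge1/2$ and $\bbP(\|H^*x\|\ge c)\ge1/2$ for all unit vectors $x$;
\item[(c)] $\bbP(\om(H)<l-k)\le Ce^{-c(l-k)}$.
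\end{enumerate}
Here (b) comes from \eqref{U2} and (c) from Lemma \ref{Grow}, and all three pass to the limit by the portmanteau theorem. By (a) and (b), the matrices $\bbE[H^*H]$ and $\bbE[HH^*]$ lie between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$.

\smallskip
\emph{Step 2: a conserved quantity.} Along a subsequence of $l\to\infty$, the matrix $\bbE[H(k,l)^*H(k,l)]$ converges for every $k$ to a matrix $Q_k$. We have $c\,\mathrm{Id}\le Q_k\le C\,\mathrm{Id}$ and $Q_{k-1}=\bbE[h_k^*Q_kh_k]$. Put $X_k=H(0,k)H(0,k)^*$. Then $\tr(Q_kX_k)$ is a bounded martingale, so its increments tend to zero almost surely.

Shift time by $l$. Let $l\to\infty$ along a subsequence for which the law of $X_l$, the laws of all $h_{l+k}$ and all the matrices $Q_{l+k}$ converge, and keep the same notation for the limits. Then (a) and (c) still hold, $X_0$ is a bounded random symmetric matrix independent of $(h_k)$, and $X_k=h_kX_{k-1}h_k^*$. Both $Q_k$ and $\bbE[X_k]$ lie between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. In addition, we now have
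\begin{equation}\label{cons}
\tr(Q_kX_k)=\tr(Q_{k-1}X_{k-1})\quad\text{almost surely.}
\end{equation}

\smallskip
\emph{Step 3: the inverses are bounded.} Let $\cV_k$ be the linear span of the support of $X_k$. Let $h\in\GL(d,\bbR)$ belong to the support of $h_k$. Since $h_k$ and $X_{k-1}$ are independent, continuity and \eqref{cons} give
$$
h\cV_{k-1}h^*\subset\cV_k,\qquad \tr(Q_khXh^*)=\tr(Q_{k-1}X)\quad\text{for all }X\in\cV_{k-1}.
$$
As $h$ is invertible, $\dim\cV_k$ is non-decreasing. So it is constant from some $k_0$ on, and after that the inclusions are equalities.

Let $l>k_0$ and $H=H(k_0,l)$. Since $\bbE[X_l]\in\cV_l$, the matrix $X=H^{-1}\bbE[X_l](H^{-1})^*$ belongs to $\cV_{k_0}$ almost surely. Therefore
$$
c\|H^{-1}\|^2\le\tr(Q_{k_0}X)=\tr(Q_l\,\bbE[X_l])\le C .
$$
Together with (a), this gives $\om(H(k_0,l))\le C$ almost surely for all $l$, which contradicts (c).
\end{proof}

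\begin{proof}[Proof of Theorem \ref{VarThm}]
Let $I=(0,n]$. By Lemma \ref{Switch}(i), $|\sig_n-\sqrt{v(I)}|\le C$. Put $z(J)=\Var(\ln|\det G(J)|)$. This is an additive function of $J$, and $V_n=z(I)+\bbE[\chi(I)]$.

By \eqref{chi} and \eqref{cell}, every cell $J$ of $I$ satisfies $v(J)\le C(1+z(J))$. Lemma \ref{Mom}(i) then gives
$$
v(I)\le C(1+m(I)+z(I)).
$$
Lemma \ref{Grow} and \eqref{omid} give $\bbE[\om(I)]\ge m(I)-C$. Hence $v(I)\le C(1+V_n)$.

Conversely, cut $I$ into blocks, treating $I$ as a single block if no interval is closed. There are at most $1+v(I)$ blocks $J$, and each has $v(J)\le C$. By Proposition \ref{Rigid} and \eqref{cell} we have $\|\chi(J)\|_{L^2}\le C$, and then $z(J)\le C$ by \eqref{chi}. Summing over the blocks gives $V_n\le C(1+v(I))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Dich}]
By Lemma \ref{Mom}(i), either $\sig_n\to\infty$ or $\sig_n$ is bounded. In the first case (2) follows from the two theorems. Moreover, $S_n+\ln c_n$ is then not tight for any choice of $c_n$, so (1) fails.

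In the second case $V_n$ is bounded, so (2) fails. Lemma \ref{Max} and the Markov inequality give $\sup_n\om(G_n)<\infty$ almost surely. Also, $\ln|\det G_n|-\bbE[\ln|\det G_n|]$ is a sum of independent centered variables with bounded variance, so it converges almost surely. Hence (1) holds with $c_n=\exp(-\frac1d\bbE[\ln|\det G_n|])$.
\end{proof}

\section{Applications}\label{Sec4}
In this section $d\ge2$, and all the matrices are assumed to satisfy \eqref{bdd}.

\subsection{Small perturbations}\label{Pert}
Suppose that $(h_j)$ satisfies Assumption \ref{Ass} with $2\ve$ in place of $\ve$ and $1/5$ in place of $1/4$. Suppose also that $(g_j)$ can be coupled with $(h_j)$ so that
$$
\sup_j\bbE\big[\|g_j-h_j\|\big]\le\frac{\ve}{20n_0K^{n_0}}.
$$
Then the products of $n_0$ consecutive factors differ by more than $\ve$ with probability at most $1/20$. So $(g_j)$ satisfies Assumption \ref{Ass}.

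This covers small perturbations of a bounded iid sequence $(h_j)$ which is strongly irreducible and proximal, a basic example of \cite{H1}. Indeed, the law of the direction of $h_n\cdots h_1x$ then converges, uniformly in $x$, to a measure which gives no mass to hyperplanes \cite[Chapter III]{BL}. By compactness, the required bound holds for large $n_0$ and small $\ve$.

\subsection{Arbitrary sequences with noise}
Let $k_j$ be iid matrices which satisfy Assumption \ref{Ass} with $n_0=1$. By Section \ref{Pert}, their law can be any law close enough to the Haar measure of $O(d)$, and it may be finitely supported. Let $(A_j)$ be \emph{any} deterministic sequence with $N(A_j)\le K$. Then $g_j=A_jk_j$ satisfies the assumption with $\ve/K$ in place of $\ve$, so all the results of Section \ref{Sec2} hold.

When the $k_j$ are orthogonal, this includes sequences $A_j$ which tend to the identity at any rate, or which differ from it only at very sparse times. For these \eqref{contr} fails. If $d=2m$, we may also take $A_j\in\GL(m,\bbC)$ and let $k_j$ be unitary, with a law close to the Haar measure of $U(m)$. Then the images of $x$ and $ix$ remain orthogonal forever, and again there is no contraction of the real projective space.

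\subsection{The setting of the non-stationary Furstenberg theorem}
Let $\cK$ be a weakly compact set of probability measures on $\{g:N(g)\le K\}$. The following two conditions come from \cite{GK}.

\emph{The spaces condition}: there are no $\mu\in\cK$, $1\le r<d$, and non-empty finite sets $\cW,\cW'$ of $r$-dimensional subspaces, such that $g\cW=\cW'$ for $\mu$-almost all $g$.

\emph{The measures condition}: there are no $\mu\in\cK$ and probability measures $\nu,\nu'$ on the projective space, such that $g\nu=\nu'$ for $\mu$-almost all $g$.

\begin{theorem}\label{GKthm}
Let the $g_j$ be independent, with laws in a set $\cK$ as above.

(i) The spaces condition implies Assumption \ref{Ass}, and hence all the results of Section \ref{Sec2}.

(ii) Suppose that both conditions hold and that the measures in $\cK$ are supported in $\SL(d,\bbR)$. Then $\sig_n^2\asymp n$ for large $n$, and $S_n$ obeys the CLT with the rate $O(n^{-1/2})$.
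\end{theorem}

\begin{proof}
(i) The avoidance of subspaces under the spaces condition is a step in \cite{GK}. We include a short proof, based on Furstenberg's argument with atoms of maximal mass. Let $a_r(n)$ be the supremum of $\bbP(g_n\cdots g_1x\in W)$ over all choices of laws in $\cK$, of $x\ne0$, and of subspaces $W$ of dimension $r$. It is non-increasing in $n$. Call its limit $a_r$, so that $a_0=0$.

Suppose that $r<d$ is the smallest index with $a_r>0$. Take nearly extremal examples whose lengths tend to infinity, shift them so that they end at time $0$, and pass to a weak limit. This gives $\mu_k\in\cK$ and probability measures $\nu_k$ on the projective space, for $k\le0$, such that $\nu_k=\mu_k*\nu_{k-1}$ and $\nu_0(W)\ge a_r$ for some $r$-dimensional $W$.

Each $\nu_k$ is the result of arbitrarily many steps. So it gives mass at most $a_r$ to subspaces of dimension $r$, and no mass to smaller ones. Hence the set $\cW_k$ of $r$-dimensional subspaces with $\nu_k$-mass $a_r$ has at most $1/a_r$ elements, and $\cW_0\ne\emptyset$. The relation $\nu_k=\mu_k*\nu_{k-1}$ forces $g^{-1}\cW_k\subset\cW_{k-1}$ for $\mu_k$-almost all $g$. The cardinalities stabilize as $k\to-\infty$, and then $g\cW_{k-1}=\cW_k$ almost surely. This contradicts the spaces condition.

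Thus $a_{d-1}(n_0)<1/4$ for some $n_0$. The compactness of $\cK$ and of the sphere then provides $\ve$.

(ii) Under the measures condition, $\bbE[\ln\|G_n\|]$ grows at least linearly \cite[Theorem 1.5]{GK}. It is at most $n\ln K$. Now apply Theorems \ref{VarThm} and \ref{BE}.
\end{proof}

For uniformly bounded matrices, part (ii) is the higher dimensional CLT anticipated in \cite[Remark 1.5(b)]{GKM}, with the optimal rate. No simplicity of the Lyapunov spectrum is needed.

\section{Two examples concerning the assumption}\label{Sec5}
The first example is classical. Let $g_j=U^{\delta_j}\mathrm{diag}(2,1/2)$, where $U$ is the rotation by $\pi/2$ and the $\delta_j\in\{0,1\}$ are fair coin tosses. For a unit vector $y$ we have $\langle y,z\rangle^2+\langle y,Uz\rangle^2=\|z\|^2$. So Assumption \ref{Ass} holds with $n_0=1$, $\ve=1/3$, and $1/2$ in place of $1/4$. But $\log_2\|G_n\|$ is distributed as the absolute value of a simple random walk, and the CLT fails.

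The second example shows that the assumption cannot be replaced by its consequence, Lemma \ref{Switch}(i).

\begin{proposition}\label{Ex}
There are absolute constants $C,c>0$ with the following property. For every large odd $n$ there are independent $2\times2$ matrices $g_1,\dots,g_n$ with $N(g_j)\le C$, such that
\begin{equation}\label{tail}
\bbP\big(\rho(G(a,b),x)>s\big)\le Ce^{-cs}
\end{equation}
for all $0\le a\le b\le n$, all unit vectors $x$ and all $s\ge0$, while $S_n=\ln\|G_ne_2\|$ satisfies $\sig_n\sim\sqrt n$ and
$$
\Delta(S_n)\ge c\,\frac{\ln\sig_n}{\sig_n}.
$$
\end{proposition}

\begin{proof}
Let $\xi_j$ be independent fair signs, let $\ell_j=\sqrt{n-j+1}$, and put
$$
g_j=e^{\xi_j}\begin{pmatrix}\ell_{j-1}/\ell_j&\xi_j/\ell_j\\0&1\end{pmatrix}.
$$
With $T=\xi_{a+1}+\dots+\xi_b$, $\lambda=\ell_a/\ell_b\ge1$ and $Z=T/\ell_a$, we have
$$
G(a,b)=e^{T}\begin{pmatrix}\lambda&\lambda Z\\0&1\end{pmatrix},\qquad \bbE[Z^2]\le1 .
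$$
So for a unit vector $x=(x_1,x_2)$,
$$
e^{-\rho(G(a,b),x)}\ge\frac{\max(|x_1+Zx_2|,\ |x_2|/\lambda)}{2+|Z|}.
$$
Let $\delta$ be small, and consider the event that the numerator is at most $\delta$. If $|x_2|\le\sqrt\delta$, this event requires $|Z|\ge1/(2\sqrt\delta)$, which has probability at most $4\delta$. If $|x_2|>\sqrt\delta$, the event is empty unless $\lambda\ge\delta^{-1/2}$. In that case $\ell_a\ge\delta^{-1/2}$ and $b-a\ge\ell_a^2/2$. The event confines $T$ to an interval of length $2\sqrt\delta\,\ell_a$, so its probability is $O(\sqrt\delta)$. Together with the Chebyshev inequality for the denominator, this proves \eqref{tail}.

For $a=0$ and $b=n$ we get $S_n=T+\frac12\ln(1+T^2)$. Hence $\sig_n\sim\sqrt n$ and $\bbE[S_n]\ge c\ln n$. On the other hand $S_n$ has the sign of $T$, so $\bbP(S_n\le0)=1/2$ for odd $n$. Therefore
$$
\Delta(S_n)\ge\frac12-\Phi\Big(-\frac{\bbE[S_n]}{\sig_n}\Big)\ge c\,\frac{\ln n}{\sqrt n}.\qedhere
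$$
\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} P.~G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.
\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Central limit theorem for linear groups}, Ann. Probab. 44 (2016).
\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of random matrices with applications to Schr\"odinger operators}, Birkh\"auser, 1985.
\bibitem{CSXZ} Z.-J. Cai, Q.-M. Shao, H. Xiao and Z.-S. Zhang, \emph{Berry--Esseen bounds for products of random matrices under a $2+\delta$ polynomial moment}, arXiv:2610.33342.
\bibitem{CDMP} C. Cuny, J. Dedecker, F. Merlev\`ede and M. Peligrad, \emph{Berry--Esseen type bounds for the left random walk on $GL_d(\bbR)$ under polynomial moment conditions}, arXiv:2211.00998.
\bibitem{Fe} W. Feller, \emph{An introduction to probability theory and its applications}, Vol. II, 2nd ed., Wiley, 1971.
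\bibitem{Go} I. Goldsheid, \emph{Exponential growth of products of non-stationary Markov-dependent matrices}, Int. Math. Res. Not. (2022).
\bibitem{GK} A. Gorodetski and V. Kleptsyn, \emph{Non-stationary version of Furstenberg Theorem on random matrix products}, arXiv:2210.03805.
\bibitem{GKM} A. Gorodetski, V. Kleptsyn and G. Monakov, \emph{Central Limit Theorem for non-stationary random products of $SL(2,\bbR)$ matrices}, arXiv:2411.12003 (version of November 2024).
\bibitem{Gou} S. Gou\"ezel, \emph{Exponential bounds for random walks on hyperbolic spaces without moment conditions}, Tunis. J. Math. 4 (2022).
\bibitem{GQX} I. Grama, J.-F. Quint and H. Xiao, \emph{Local limit theorem for the operator norm of products of random matrices}, arXiv:2607.19873.
\bibitem{H1} Y. Hafouta, \emph{Limit theorems for inhomogeneous random walks on $GL(d,\bbR)$}, arXiv preprint, December 2025.
\bibitem{H2} Y. Hafouta, \emph{Local limit theorem and Edgeworth expansions for inhomogeneous random walks on $GL(d,\bbR)$}, arXiv:2608.02897.
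\bibitem{LP} \'E. Le Page, \emph{Th\'eor\`emes limites pour les produits de matrices al\'eatoires}, in: Probability measures on groups, Lecture Notes in Math. 928, Springer, 1982.
\bibitem{MS} P. Mathieu and A. Sisto, \emph{Deviation inequalities for random walks}, Duke Math. J. 169 (2020); arXiv:1411.7865.
\bibitem{Pe} A. P\'eneau, \emph{Limit theorems for a strongly irreducible product of independent random matrices under optimal moment assumptions}, arXiv preprint, 2024.
\bibitem{PV} V.~Yu. Protasov and A.~S. Voynov, \emph{Matrix semigroups with constant spectral radius}, Linear Algebra Appl. 513 (2017).
\end{thebibliography}
\end{document}
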